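# Breakdown of local ℓ¹–ℓ⁰ equivalence: sharp second-order terms for very wide and nearly square systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $n\times m$ matrix gives *local equivalence* at a set $I$ if $\ell^1$ minimization recovers every vector supported in $I$. Tsaig and Donoho proved a conditional upper bound on the size LEBP of $I$ at which this breaks down for the uniform spherical ensemble (USE). We determine LEBP to second order, unconditionally, at both ends of the range of aspect ratios.

For the USE and the random signs ensemble, if $m/n\to\infty$ and $\log m=o(n^{2/3})$, then
$$\sqrt{n/\mathrm{LEBP}}=\sqrt{2\log(m/n)}+P_*+o_P(1),$$
where $P_*\approx0.7632$ is the ground state energy of the Sherrington–Kirkpatrick model. With an additive $O(1)$ error in LEBP, the formula extends to $\log m=o(n)$. In this regime one quadratic form, the energy, decides the recovery of all sign patterns simultaneously, apart from those whose energy is near a critical level. For the USE, a failing pattern can be found in polynomial time just beyond the threshold.

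For the USE with $m-n\to\infty$ and $m/n\to1$, we show that $\mathrm{LEBP}=m/2-(\kappa+o_P(1))\sqrt{m(m-n)}$, where $\kappa=\frac12\int_0^1(1-q^2)^{-1/4}\,dq\approx0.5991$.

*Keywords:* Basis pursuit; Local equivalence; Sectional threshold; Random signs ensemble; Half-space depth; Spin glasses

## 1. Introduction

A recovery guarantee for 'most sign patterns' is comforting only if nature tosses coins. When the signs may be chosen by an opponent who has seen the matrix, we need to know how much harm the choice can do. This paper measures that harm. For very wide random matrices, the opponent's problem turns out to be finding the ground state of a spin glass.

### 1.1. Individual and local equivalence

Let $\Phi=[\phi_1,\dots,\phi_m]$ be $n\times m$, with $n<m$ and independent columns. In the *USE* each column is uniform on $\mathbf S^{n-1}$. In the *random signs ensemble* it is uniform on $\{\pm n^{-1/2}\}^n$. We say that $\alpha_0$ is *recovered* if it is the unique solution of
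$$(P_1)\qquad \min\|\alpha\|_1\quad\text{subject to }\Phi\alpha=\Phi\alpha_0 .$$
A vector with support $I$ and signs $\sigma\in\{\pm1\}^I$ is recovered if and only if
$$|\langle\sigma,z_I\rangle|<\|z_{I^c}\|_1\quad\text{for all }0\ne z\in\ker\Phi;\tag{1.1}$$
see [13, Chapter 4]. We may therefore speak of recovering the pattern $\sigma$. This is *individual equivalence*.

**Definition 1.1** ([1]). *Local equivalence* holds at $I$ if every vector supported in $I$ is recovered. The *local equivalence breakdown point* LEBP is the least $k$ for which it fails at $I=\{1,\dots,k\}$.

Local equivalence holds exactly when all $2^{|I|}$ patterns are recovered, that is, when
$$\|z_I\|_1<\|z_{I^c}\|_1\quad\text{for all }0\ne z\in\ker\Phi.\tag{1.2}$$
It is inherited by subsets of $I$. By exchangeability, our results apply to any support chosen independently of $\Phi$.

### 1.2. Earlier breakdown results

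Tsaig and Donoho [1, Theorem 1] studied the USE with $m/n\to A$. They assumed that the normalized value of a random $\ell^1$ problem has a limit $v_0(A)$, and deduced breakdown once $k/n$ exceeds the root of
$$\frac{\sqrt\rho}{1-\sqrt\rho}=\sqrt{\pi/2}\;v_0(A-\rho).$$
Their failing pattern comes from the least singular vector of $\Phi_I$. Their lower bound was heuristic.

Donoho [2] gave a rigorous lower bound for random projections, where the breakdown point is called the *sectional* threshold. Donoho and Tanner [3] showed that the threshold for individual equivalence behaves like $n/(2\log A)$ for large $A$.

Stojnic then derived, for Gaussian matrices, a lower bound [4], a refinement of it [5], and an upper bound [6]. These bounds do not meet. Write the threshold as $\sqrt{n/k}=\sqrt{2\log A}+t$ with $A$ large. Expanding the formula of [4] gives $t\le\sqrt{2/\pi}+o(1)$, while that of [6] gives only $t\ge-o(1)$.

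The closest precursor of our work is [6], which already uses the Sherrington–Kirkpatrick (SK) constant. There it enters with a factor $\sqrt{k/(m-n)}$. We find that its effect has the much larger relative order $\sqrt{k/n}$.

Variational formulas are now known for the free energy of spherical perceptrons at a fixed ratio of dimensions [7, 8]. Condition (1.2) is a ground state problem of that type; see (6.1). We do not use those formulas. Our aim is explicit constants, including for ratios that tend to $1$ or $\infty$.

### 1.3. Performance prediction

Put
$$\nu=\sqrt{2\log(m/n)},\qquad P_*=\lim_{k\to\infty}k^{-3/2}\max_{\sigma\in\{\pm1\}^k}\sum_{i<j}g_{ij}\sigma_i\sigma_j ,$$
with $g_{ij}$ iid $N(0,1)$. The limit exists in $L^1$ and is given by the Parisi formula [9]. Numerically $P_*\approx0.7632$; see [10].

Our main result, Theorem 2, holds for both ensembles. Fix $\varepsilon\in(0,1)$. If $m/n$ exceeds a constant $A_\varepsilon$ and $\log m=o(n)$, then with probability tending to one,
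$$\frac n{(\nu+P_*+\varepsilon)^2}<\mathrm{LEBP}\le\frac n{(\nu+P_*-\varepsilon)^2}+C,\tag{1.3}$$
where $C$ is an absolute constant. Thus $t\to P_*$ as $A\to\infty$.

Compared with [1, Theorem 1], the upper bound in (1.3) needs no unproved hypothesis and has a converse matching it to second order. It also covers random signs and allows $m$ to grow at any subexponential rate.

Theorem 3 gives the second-order term for the USE when $m/n$ is close to $1$ and $m-n\to\infty$. The argument of [1] requires $m-k>n$ and does not reach that regime.

### 1.4. Contents

Section 2 derives a criterion for the recovery of each sign pattern. Section 3 studies the worst pattern. Section 4 proves (1.3) and constructs a failing pattern. Two estimates in Sections 2 and 3 are proved there only for the USE, and Section 5 supplies them for random signs. Section 6 treats nearly square systems, and Section 7 concludes. Two lemmas are proved in the Appendix.

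Throughout, $c,C$ and the constants in $O(\cdot)$ are absolute. The standard probability inequalities invoked by name can mostly be found in [22].

## 2. The criterion

### 2.1. Form of the bounds

Let $I=\{1,\dots,k\}$, $G=\Phi_I^T\Phi_I$ and $\gamma=\sqrt{n/k}$. We work in the range
$$C_0\le\nu^2\le n/C_0,\qquad \nu/2\le\gamma\le2\nu,\tag{2.1}$$
where $C_0$ is a sufficiently large absolute constant, chosen last. In this range $k\asymp n/\nu^2$ is large and $k/n$ is small. Define the *energy* of a pattern by
$$H(\sigma)=-\frac{\sqrt n}{k^{3/2}}\sum_{i<j\le k}\sigma_i\sigma_j\langle\phi_i,\phi_j\rangle ,$$
so that $\sigma^TG\sigma=k(1-2H(\sigma)/\gamma)$. We will show that, up to explicit error terms, $\sigma$ is recovered exactly when $\gamma>\nu+H(\sigma)$.

We need two properties shared by both ensembles. First, comparison with Gaussian moments gives
$$E\exp\langle\phi_j,w\rangle\le\exp(\|w\|_2^2/2n).\tag{2.2}$$
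Second, fix a set $T$ of at most $n$ columns and $t\ge0$. With probability at least $1-2e^{-t^2}$, all singular values of $\Phi_T$ are within $C(\sqrt{|T|}+t)/\sqrt n$ of $1$ [14, Theorem 5.58].

**Lemma 2.1.** *There is an absolute $\theta\in(0,1)$ with the following property. Put $r=\lfloor\theta k\rfloor$. Under (2.1), with probability at least $1-4e^{-k}$:*

*(a) $\|G-\mathrm{Id}\|\le C/\nu$;*

*(b) for every $J\subset I^c$ with $|J|\le r$, the singular values of $\Phi_{I\cup J}$ lie in $[1/2,3/2]$;*

*(c) $\|z\|_2\le4\|z_{I^c}\|_1/\sqrt r$ for every $z\in\ker\Phi$.*

**Proof.** For (a), take $t^2=k$.

For (b), it suffices to treat $|J|=r$. For large $C_0$ we have $r\ge\theta k/2$ and $em/r\le e^{\nu^2}$. So there are at most $e^{r\nu^2}\le e^{4\theta n}$ such sets. Take $t^2=4\theta n+k$, with $\theta$ small and then $C_0$ large, and use a union bound.

Part (c) follows from (b) by the usual block argument [13]. Split $I^c$ into blocks $J_0,J_1,\dots$ of size $r$ (the last may be smaller), in decreasing order of $|z_j|$. Then
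$$S:=\sum_{l\ge1}\|z_{J_l}\|_2\le\|z_{I^c}\|_1/\sqrt r .$$
Since $\Phi z=0$, (b) gives $\frac12\|z_{I\cup J_0}\|_2\le\frac32S$. Hence $\|z\|_2\le4S$. ∎

To each pattern attach a primal and a dual vector,
$$y_\sigma=\Phi_I\sigma/k,\qquad w_\sigma=\Phi_IG^{-1}\sigma .$$
Under (a), we have $|H(\sigma)|\le C$ and $G^{-1}=2\,\mathrm{Id}-G+O(\nu^{-2})$ in operator norm. Thus $\|w_\sigma\|_2^2=k(1+2H(\sigma)/\gamma+O(\nu^{-2}))$. Taking square roots gives, uniformly in $\sigma$,
$$\sqrt n\,\|y_\sigma\|_2=\gamma-H(\sigma)+O(1/\nu),\qquad \frac{\sqrt n}{\|w_\sigma\|_2}=\gamma-H(\sigma)+O(1/\nu).\tag{2.3}$$
The first quantity will govern failure and the second success. Their agreement is what makes the bounds match.

### 2.2. Derivation of the upper bound

Suppose that $y_\sigma$ lies in the convex hull of $\{\phi_j:j\notin I\}$. Then $\Phi_I\sigma$ has a representation off $I$ with $\ell^1$ norm $k=\|\sigma\|_1$, so $\sigma$ is not recovered.

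We test membership of the hull through the *half-space depth*
$$\operatorname{dep}(y)=\inf_{u\ne0}P\{\langle u,\phi\rangle\ge\langle u,y\rangle\},$$
where $\phi$ is a fresh column. This is a classical device for random polytopes [16]; for its combination with nets, see [17].

The $\varepsilon$-net theorem [15] says the following. If $N\ge C\delta^{-1}(n\log(2/\delta)+\log(1/\eta))$, then with probability at least $1-\eta$, a sample of $N$ iid points of $\mathbf R^n$ meets every closed half-space of probability exceeding $\delta$. It applies with
$$N=m-k\ge m/2,\qquad \eta=e^{-n},\qquad \delta=C_1\nu^2n/m=C_1\nu^2e^{-\nu^2/2},$$
for a suitable absolute $C_1$. By separation, with probability at least $1-e^{-n}$,
$$\operatorname{dep}(y)>\delta\ \Longrightarrow\ y\in\operatorname{conv}\{\phi_j:j\notin I\}\qquad\text{for all }y.\tag{2.4}$$

We claim that, with probability at least $1-Ce^{-k}$, every $\sigma$ satisfies
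$$\operatorname{dep}(y_\sigma)\ge\exp\Big(-\frac n2\|y_\sigma\|_2^2-C\log^2\nu-C\frac{\nu^4}n\Big).\tag{2.5}$$
For random signs this is proved in Section 5.1.

For the USE, let $s=\|y_\sigma\|_2$. By (2.3), $\sqrt n\,s\asymp\nu$ and $s\le1/4$. The depth equals $P\{\phi(1)\ge s\}$, and $\phi(1)$ has density at least $c\sqrt n(1-x^2)^{n/2}$ on $(-1,1)$. On the interval $[s,s+1/(ns)]$ we have $x^2\le s^2+3/n\le1/2$, and so $\log(1-x^2)\ge-x^2-x^4$. Integrating over this interval gives
$$\operatorname{dep}(y_\sigma)\ge(c/\nu)\exp(-ns^2/2-ns^4),$$
which implies (2.5).

Finally, if $\sqrt n\|y_\sigma\|_2\le\nu-\Delta$ with $\Delta\ge0$, then $n\|y_\sigma\|_2^2\le\nu^2-\nu\Delta$. Combining (2.3)–(2.5), we conclude that $\sigma$ is not recovered whenever
$$\gamma\le\nu+H(\sigma)-C\Big(\frac{\log^2\nu}\nu+\frac{\nu^3}n\Big).\tag{2.6}$$

### 2.3. The lower bound

We now show that $\sigma$ is recovered whenever
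$$\gamma\ge\nu+H(\sigma)+C\,\frac{\log\nu}\nu .\tag{2.7}$$
The vector $w_\sigma$ is the dual certificate of Fuchs [18]. It satisfies $\Phi_I^Tw_\sigma=\sigma$, but may correlate too strongly with a few other columns. Correcting a certificate on such an exceptional set is an idea of Candès and Tao [19].

Here the correction can have relative size $1/\nu$, which is the size of the term we want to identify. We make it orthogonal to $w_\sigma$, so that it costs only $1/\nu^2$.

Set $p=k/(m\nu^2)$ and define $\nu_1$ by $2e^{-\nu_1^2/2}=p$. Then $\nu_1^2=\nu^2+2\log(2\nu^2\gamma^2)$, so $\nu\le\nu_1\le\nu+C(\log\nu)/\nu$. Put
$$K=800/\sqrt\theta,\qquad\tau=1-K/\nu^2,\qquad a=\tau^2/\nu_1,\qquad b=14/\nu^2 .$$
For large $C_0$ we have $\tau^2/\nu_1^2-a^2\ge K/(2\nu^4)\ge2b^2$, that is,
$$a^2+2b^2\le\tau^2/\nu_1^2.\tag{2.8}$$
By (2.3), condition (2.7) with a large enough constant implies $\|w_\sigma\|_2\le a\sqrt n$. Condition on $\Phi_I$, and fix a pattern with this property.

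We will use the following estimate twice. Let $U_j\ge0$ be at most $m$ independent variables with $P\{U_j>t\}\le2p\,e^{-t^2/2s^2}$ for all $t\ge0$. Integration gives $Ee^{U_j^2/4s^2}\le1+2p$. Therefore
$$P\Big\{\sum_jU_j^2>12s^2k\Big\}\le e^{2pm-3k}\le e^{-2k}.\tag{2.9}$$

*Step 1: the exceptional columns.* For $j\notin I$ let
$$x_j=\langle\phi_j,w_\sigma\rangle,\qquad f_j=\operatorname{sgn}(x_j)(|x_j|-\tau)_+,$$
and let $J=\{j\notin I:|x_j|>\tau\}$. Since $\tau/a\ge\nu_1$, (2.2) gives $P\{|x_j|>\tau+t\}\le p\,e^{-t^2/2a^2}$.

In particular $E|J|\le k/\nu^2$, and Chernoff's bound gives
$$P\{|J|\ge\theta k\}\le\big(e/(\theta\nu^2)\big)^{\theta k}\le e^{-2k}.$$
Together with (2.9), this shows that outside probability $2e^{-2k}$,
$$|J|\le r,\qquad\|f\|_2^2\le12k/\nu^2.\tag{2.10}$$

*Step 2: the correction.* Condition also on $J$ and $\Phi_J$. Suppose that (2.10) holds and that $\Phi_{I\cup J}$ has least singular value at least $1/2$. Both conditions are determined by the conditioning. Under Lemma 2.1(b), the first implies the second.

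Let $h$ be the least-norm solution of
$$\Phi_I^Th=0,\qquad\Phi_J^Th=f_J .$$
Then $\|h\|_2\le2\|f\|_2\le7\sqrt k/\nu\le b\sqrt n$. Also $h\perp w_\sigma$, because $w_\sigma$ lies in the range of $\Phi_I$. The vector $w=w_\sigma-h$ satisfies $\Phi_I^Tw=\sigma$, and $|\langle\phi_j,w\rangle|=\tau$ for $j\in J$.

*Step 3: the remaining columns.* Under our conditioning, the columns outside $I\cup J$ are independent. Each has the law of a fresh column $\phi$ conditioned on $|\langle\phi,w_\sigma\rangle|\le\tau$, an event of probability at least $1/2$.

If $|\langle\phi,w_\sigma\rangle|\le\tau$ and $\langle\phi,w\rangle>\tau+t$, then both $\langle\phi,w\rangle>\tau$ and $-\langle\phi,h\rangle>t$. By (2.2), for $\lambda,\mu\ge0$ the probability of these two inequalities is at most
$$\exp\Big(-\lambda\tau-\mu t+\frac{\|\lambda w_\sigma-(\lambda+\mu)h\|_2^2}{2n}\Big)\le\exp\Big(-\lambda\tau+\frac{\lambda^2(a^2+2b^2)}2-\mu t+\mu^2b^2\Big).$$
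Orthogonality was used in the last step. Optimizing in $\lambda,\mu$ and applying (2.8) gives the bound $(p/2)e^{-t^2/4b^2}$.

Put $U_j=(|\langle\phi_j,w\rangle|-\tau)_+$ for $j\notin I$; it vanishes on $J$. Allowing for both signs and for the conditioning, we have $P\{U_j>t\}\le2p\,e^{-t^2/4b^2}$. By (2.9), outside probability $e^{-2k}$,
$$\|U\|_2\le b\sqrt{24k}\le70\sqrt k/\nu^2 .$$

*Step 4: recovery.* Let $0\ne z\in\ker\Phi$. By Lemma 2.1(c), $z_{I^c}\ne0$. From $\langle w,\Phi z\rangle=0$ and the same lemma,
$$|\langle\sigma,z_I\rangle|\le\tau\|z_{I^c}\|_1+\|U\|_2\|z\|_2\le\Big(\tau+\frac{400}{\sqrt\theta\,\nu^2}\Big)\|z_{I^c}\|_1<\|z_{I^c}\|_1 .$$
This is (1.1). Summed over all patterns, the exceptional events of Steps 1 and 3 have probability at most $3\cdot2^ke^{-2k}\le3e^{-k}$.

Sections 2.2 and 2.3, with Section 5.1 for random signs, prove the following.

**Theorem 1.** *Let $\Phi$ come from the USE or the random signs ensemble, and assume (2.1). With probability at least $1-Ce^{-k}$, the following holds for all $\sigma\in\{\pm1\}^k$ at once: $\sigma$ is not recovered if (2.6) holds, and is recovered if (2.7) holds.*

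## 3. Behavior of $\max_\sigma H(\sigma)$

The energy $H$ is of Hopfield type, and it is a familiar idea that a Hopfield model with many patterns resembles the SK model; compare [6]. We need the following version.

**Proposition 3.1.** *In either ensemble, let $k\to\infty$ with $k\le cn$. For each $\eta>0$, with probability tending to one,*
$$\big|\max_\sigma H(\sigma)-P_*\big|\le C(k/n)^{1/6}+\eta .$$

**Proof for the USE.** (Section 5.2 treats random signs.) Draw independent $\chi_1,\dots,\chi_k$, each distributed as the norm of a standard Gaussian vector in $\mathbf R^n$. Then $\Gamma=\Phi_I\operatorname{diag}(\chi_i)$ is a standard Gaussian matrix.

Let $\Gamma^T\Gamma=LL^T$ be the Cholesky factorization. By Bartlett's decomposition [23, Theorem 3.2.14], the entries of $L$ are independent, $L_{ij}\sim N(0,1)$ for $i>j$, and $L_{ii}^2$ is chi-squared with $n-i+1$ degrees of freedom.

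Write $L=\sqrt n\,\mathrm{Id}+R$. Let $W$ be the symmetric matrix with zero diagonal and $W_{ij}=L_{ij}$ for $i>j$. With probability tending to one, $\|R\|$, $\|W\|$ and $\max_i|\chi_i-\sqrt n|$ are all at most $C\sqrt k$. Since
$$LL^T=n\,\mathrm{Id}+\sqrt n(R+R^T)+RR^T,$$
the off-diagonal part of $\Gamma^T\Gamma/n$ is $W/\sqrt n+O(k/n)$ in operator norm.

Multiplying this part on both sides by $\operatorname{diag}(\sqrt n/\chi_i)=\mathrm{Id}+O(\sqrt{k/n})$ produces $G-\mathrm{Id}$. Hence $G-\mathrm{Id}=W/\sqrt n+O(k/n)$, and uniformly in $\sigma$,
$$H(\sigma)=-k^{-3/2}\sum_{i<j}W_{ij}\sigma_i\sigma_j+O(\sqrt{k/n}).\tag{3.1}$$
The variables $-W_{ij}$, $i<j$, are iid $N(0,1)$, so the claim follows from the definition of $P_*$. ∎

## 4. Predictivity

Fix $\varepsilon\in(0,1)$. Suppose that $\log m=o(n)$ and $m\ge A_\varepsilon n$, with $A_\varepsilon$ large. For an absolute integer $C_2$, let
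$$k_-=\Big\lfloor\frac n{(\nu+P_*+\varepsilon)^2}\Big\rfloor,\qquad k_+=\Big\lceil\frac n{(\nu+P_*-\varepsilon)^2}\Big\rceil+C_2 .$$
Both tend to infinity and satisfy (2.1) for large $n$.

Choose $A_\varepsilon$ so large that the logarithmic error terms in (2.6) and (2.7) are at most $\varepsilon/2$, and that $C(4/\nu^2)^{1/6}\le\varepsilon/4$. By Proposition 3.1, at $k=k_\pm$ we have $|\max H-P_*|\le\varepsilon/2$ with probability tending to one.

At $k=k_-$ we have $\gamma\ge\nu+P_*+\varepsilon$. Every pattern then satisfies (2.7), so $\mathrm{LEBP}\ge k_-+1$.

In the range (2.1), $|d\gamma/dk|=\gamma^3/(2n)\ge\nu^3/(16n)$. So at $k=k_+$,
$$\gamma\le\nu+P_*-\varepsilon-C_2\nu^3/(16n).$$
For large $C_2$, every pattern with $H(\sigma)\ge P_*-\varepsilon/2$ satisfies (2.6). Thus $\mathrm{LEBP}\le k_+$. We have proved our main result.

**Theorem 2.** *There is an absolute constant $C$, and for each $\varepsilon\in(0,1)$ a constant $A_\varepsilon$, with the following property. Let $\Phi$ come from the USE or the random signs ensemble, with $n\to\infty$, $m\ge A_\varepsilon n$ and $\log m=o(n)$. Then*
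$$P\left\{\frac n{(\nu+P_*+\varepsilon)^2}<\mathrm{LEBP}\le\frac n{(\nu+P_*-\varepsilon)^2}+C\right\}\to1 .$$
*In particular, if $m/n\to\infty$ and $\log m=o(n^{2/3})$, then $\sqrt{n/\mathrm{LEBP}}-\nu\to P_*$ in probability.*

The last assertion holds because a bounded change in $k$ changes $\gamma$ by $O(\nu^3/n)$.

A pattern chosen independently of $\Phi$ has $EH(\sigma)=0$ and $EH(\sigma)^2\le1/(2k)$. The same argument therefore locates the breakdown of individual equivalence, with $0$ in place of $P_*$. The constant $P_*$ is the price of letting the opponent choose the signs.

The argument of [1] exhibits a failing pattern, and we can keep this feature at the sharp threshold. Montanari [10, Theorem 2] gave an algorithm which, for any $\eta>0$, attains $1-\eta$ times the SK maximum in $C(\eta)k^2$ operations, with probability tending to one. His hypothesis is that the Parisi measure at all sufficiently low temperatures has support an interval $[0,q]$. Lopatto [11, Theorem 1.1] has proved it.

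**Corollary 4.1.** *For the USE, under the assumptions of Theorem 2, there is a randomized algorithm that reads only $\Phi_I$, with $|I|=k_+$, and outputs a pattern that is not recovered, with probability tending to one. It runs in polynomial time in the computation model of [10].*

**Proof.** Draw the $\chi_i$ and compute $W$ as in Section 3. Add an independent $N(0,2)$ diagonal to $-W$ and divide by $\sqrt k$. This gives a GOE matrix, and the diagonal shifts the objective by an $O_P(1)$ amount that does not depend on $\sigma$.

Run Montanari's algorithm with $\eta=\varepsilon/8$. By (3.1) and the choice of $A_\varepsilon$, its output has $H(\sigma)\ge P_*-\varepsilon/2$ with probability tending to one. Theorem 1 holds for all patterns at once, so it applies to this one. ∎

## 5. Universality

We now prove (2.5) and Proposition 3.1 for random signs. Let $B=\sqrt n\,\Phi_I$, an $n\times k$ matrix of independent signs.

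### 5.1. Depth in the random signs ensemble

Let
$$\psi(t)=\tfrac12(1+t)\log(1+t)+\tfrac12(1-t)\log(1-t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}$$
be the Legendre transform of $\log\cosh$. On $[-1,1]$ we have $t^2/2\le\psi(t)\le t^2/2+t^4$.

Lower bounds on depth in terms of $\psi$ go back to [16, 20]. We need one that is valid on the whole cube, with an error independent of $n$. The proof is in the Appendix.

**Lemma 5.1.** *Let $X$ be uniform on $\{\pm1\}^n$. Let $\mu\in[-1,1]^n$ and $M\ge\max\{3,\sum_i\psi(\mu_i)\}$. Then for every $u$,*
$$P\{\langle u,X\rangle\ge\langle u,\mu\rangle\}\ge\exp(-M-C\log^2M).$$

Apply this with $\mu=\sqrt n\,y_\sigma=B\sigma/k\in[-1,1]^n$. The function $B\mapsto\|B\sigma\|_4$ is convex and $\sqrt k$-Lipschitz, and $E\|B\sigma\|_4^4\le3nk^2$. Talagrand's convex concentration inequality gives
$$\|B\sigma\|_4\le C(n^{1/4}\sqrt k+k)$$
outside probability $4e^{-2k}$. Hence, with probability at least $1-4e^{-k}$, every pattern satisfies
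$$\|\mu\|_4^4\le C(n/k^2+1)\le C(\nu^4/n+1).$$
Take $M=\frac12\|\mu\|_2^2+\|\mu\|_4^4$. By (2.1) and (2.3), $3\le M\le C\nu^2$. Lemma 5.1 now gives (2.5).

### 5.2. Energy in the random signs ensemble

We use Lindeberg replacement for a smoothed maximum, as in Chatterjee [21]. The following form is proved in the Appendix.

**Lemma 5.2.** *Let $T$ be a finite set with $|T|\le e^D$, where $1\le D\le N$. Let $X_1,\dots,X_N$ be independent centered vectors in $\mathbf R^T$ with $E\exp(|X_l(t)|/C_3)\le2$ for all $l,t$. Let $Y$ be centered Gaussian with the covariance of $\sum_lX_l$. Then*
$$\max_t\sum_lX_l(t)=E\max_tY(t)+R_1+R_2,$$
*where $|R_1|\le CN^{1/3}D^{2/3}$, $ER_2=0$ and $ER_2^2\le CN$. Here $C$ depends only on $C_3$.*

Take $T=\{\pm1\}^k$, $D=k$, $N=n$, and
$$X_l(\sigma)=-\frac1k\sum_{i<j}B_{li}B_{lj}\sigma_i\sigma_j=\frac{k-(B\sigma)_l^2}{2k}.$$
By Hoeffding's inequality, the moment condition holds with an absolute $C_3$. We have $\sum_lX_l=\sqrt{nk}\,H$.

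The products $B_{li}B_{lj}$, $i<j$, are orthonormal. So $Y/\sqrt{nk}$ has the law of the process $k^{-3/2}\sum_{i<j}g_{ij}\sigma_i\sigma_j$. Dividing by $\sqrt{nk}$ gives
$$\max H=P_*+o(1)+O((k/n)^{1/6})+O_P(k^{-1/2}),$$
which proves Proposition 3.1.

## 6. Nearly square systems

Let $\Phi$ come from the USE, and let $d=m-n\le n$ tend to infinity. Put $c_*=\sqrt{2/\pi}$ and
$$\kappa=\frac12\int_0^1(1-q^2)^{-1/4}\,dq=0.59907\ldots$$

### 6.1. Reduction to a random process

As in Section 3, $\Gamma=\Phi\operatorname{diag}(\chi_j)$ is a standard Gaussian matrix, now $n\times m$. Its kernel is a uniform $d$-dimensional subspace. We may realize it as the range of an $m\times d$ standard Gaussian matrix $V$ with rows $v_j$. The vectors of $\ker\Phi$ are then the multiples of
$$z_j=\chi_j\langle v_j,u\rangle/\sqrt n,\qquad u\in\mathbf S^{d-1}.$$

Now $E\sum_j(\chi_j/\sqrt n-1)^2\le2m/n\le4$ and $\|V\|=O_P(\sqrt m)$. By Cauchy–Schwarz, uniformly in $u$,
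$$\|z_I\|_1-\|z_{I^c}\|_1=c_*(2k-m)+X(u)+O_P(\sqrt m),\tag{6.1}$$
where
$$X(u)=\sum_{j=1}^ms_j\big(|\langle v_j,u\rangle|-c_*\big),$$
with $s_j=1$ on $I$ and $s_j=-1$ off $I$. By (1.2), local equivalence holds exactly when the maximum of (6.1) over $u$ is negative.

The process $X$ has covariance $m\,\xi(\langle u,u'\rangle)$, where
$$\xi(q)=\frac2\pi\big(\sqrt{1-q^2}+q\arcsin q-1\big),\qquad\xi''(q)=\frac2{\pi\sqrt{1-q^2}} .$$
The Taylor coefficients of $\xi$ are nonnegative, $\xi(0)=\xi'(0)=0$, and $\xi'(1)=1$. Let $Z_\xi$ be the centered Gaussian process on $\mathbf S^{d-1}$ with covariance $\xi(\langle u,u'\rangle)$.

Each summand of $X(u)-X(u')$ is centered and bounded in absolute value by $|\langle v_j,u-u'\rangle|$. So the increments of $X/\sqrt m$, like those of $Z_\xi$, are sub-Gaussian with norm at most $C\|u-u'\|_2$.

For $\eta\in(0,1)$, take an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. By Dudley's bound, restricting either process to the net changes its expected maximum by at most $C\eta\sqrt{d\log(3/\eta)}$. On the net apply Lemma 5.2, with $N=m$ and $D=d\log(3/\eta)$. Provided $D\le m$,
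$$\left|\frac{E\max X}{\sqrt{md}}-\frac{E\max Z_\xi}{\sqrt d}\right|\le C\eta\sqrt{\log(3/\eta)}+C(d/m)^{1/6}\log^{2/3}(3/\eta).\tag{6.2}$$
Moreover, $\max X$ is a $\sqrt m$-Lipschitz function of $V$, so $\max X=E\max X+O_P(\sqrt m)$.

### 6.2. Evaluation of the constant

Let $\zeta$ be a nonzero polynomial with nonnegative coefficients and $\zeta(0)=\zeta'(0)=0$. Chen and Sen [12, Theorem 1] proved that
$$\lim_{d\to\infty}\frac{E\max Z_\zeta}{\sqrt d}=\inf_g\frac12\int_0^1\Big(\zeta''g+\frac1g\Big)dq,\tag{6.3}$$
where $g$ ranges over the positive, continuous, nonincreasing, concave functions on $[0,1]$. Their Proposition 2 evaluates such limits under a concavity condition. Our $\xi''$ is singular at $1$, so we argue by truncation.

Let $\zeta$ be a Taylor polynomial of $\xi$. By the arithmetic–geometric mean inequality, (6.3) is at least $\int_0^1\sqrt{\zeta''}$.

In the other direction, $(\xi'')^{-1/2}=(1-q^2)^{1/4}/c_*$ is concave and nonincreasing. Take $g=(\xi'')^{-1/2}+t$, use $\zeta''\le\xi''$, and let $t\downarrow0$. This shows that (6.3) is at most $\int_0^1\sqrt{\xi''}$.

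Write $Z_\xi=Z_\zeta+Z_{\xi-\zeta}$ with independent terms. The increments of the second term have variance at most $(1-\zeta'(1))\|u-u'\|_2^2$. Jensen's inequality and the Sudakov–Fernique inequality give
$$0\le E\max Z_\xi-E\max Z_\zeta\le\sqrt{d\,(1-\zeta'(1))}.$$
Let $d\to\infty$, and then let the degree of $\zeta$ grow. We obtain
$$d^{-1/2}E\max Z_\xi\to\int_0^1\sqrt{\xi''}\,dq=2c_*\kappa .$$

Given $\varepsilon\in(0,1)$, choose $\eta$ and then an upper bound on $d/m$ so that the right side of (6.2) is below $c_*\varepsilon/2$. With probability tending to one, the maximum of (6.1) is then within $c_*\varepsilon\sqrt{md}$ of
$$2c_*\big(k-m/2+\kappa\sqrt{md}\big).$$
It is therefore negative at $k=\lfloor m/2-(\kappa+\varepsilon)\sqrt{md}\rfloor$ and positive at $k=\lfloor m/2-(\kappa-\varepsilon)\sqrt{md}\rfloor$. This proves the following.

**Theorem 3.** *For each $\varepsilon\in(0,1)$ there is $a_\varepsilon>0$ with the following property. If $\Phi$ comes from the USE, $m-n\to\infty$ and $m\le(1+a_\varepsilon)n$, then*
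$$P\left\{\Big|\mathrm{LEBP}-\frac m2+\kappa\sqrt{m(m-n)}\Big|\le\varepsilon\sqrt{m(m-n)}\right\}\to1 .$$

For comparison, expanding the lower bound of [4] near $A=1$ gives $\sqrt{\pi/8}\approx0.6267$ in place of $\kappa$.

## 7. Conclusions

Tsaig and Donoho proposed that breakdown is caused by a coefficient vector which $\Phi_I$ shrinks, and whose image the other columns then represent at the typical cost. For very wide matrices, our results show that this picture is correct to second order, once the least singular vector is replaced by the most strongly shrunken *sign vector*. That replacement produces the constant $P_*$, in both the USE and the random signs ensemble. For nearly square USE matrices, a spherical spin glass produces the constant $\kappa$.

Our theorems do not evaluate the threshold at an intermediate ratio such as $m=2n$. They also use independence of the columns, and so do not cover the partial Fourier or Hadamard ensembles.

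## Appendix

**Proof of Lemma 5.1.** Dropping coordinates and changing signs, we may assume that all $u_i>0$. Put $x=\langle u,\mu\rangle$. If $x\le0$, the probability is at least $1/2$. If $x=\sum u_i$, then all $\mu_i=1$, and the probability is $\exp(-\sum\psi(\mu_i))$.

Otherwise choose $\lambda>0$ with $\sum u_i\tanh(\lambda u_i)=x$, and put $t_i=\lambda u_i$. Let $Q$ be the product law on signs with means $\tanh t_i$. Set
$$Y_i=t_i(X_i-\tanh t_i),\qquad Y=\sum Y_i,\qquad M'=\lambda x-\sum\log\cosh t_i .$$
By Legendre duality,
$$\sum\psi(\tanh t_i)=M'=\sum(t_i\mu_i-\log\cosh t_i)\le M .$$
Since $\psi(\tanh t)\ge\frac14\min(t^2,1)$, it follows that $\sum\min(t_i^2,1)\le4M$. A change of measure gives
$$P\{\langle u,X\rangle\ge x\}=e^{-M'}E_Q[e^{-Y};\,Y\ge0].\tag{A.1}$$

Let $\beta=2\log M$, and call $i$ *large* if $t_i>\beta$. There are at most $4M$ large indices, and each has $Q\{X_i=-1\}\le M^{-4}$. So with $Q$-probability at least $1/2$, all of them have $X_i=1$. Their total contribution to $Y$ is then nonnegative and at most $4M\cdot2\beta M^{-4}\le1$.

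Let $Y'$ be the sum of the other $Y_i$. Its terms are centered and bounded by $2\beta$, and its variance is $s^2=\sum_{t_i\le\beta}t_i^2/\cosh^2t_i\le4M$. We claim that
$$Q\{0\le Y'\le C\beta^2\}\ge1/(40M^4).\tag{A.2}$$
This is trivial if $s=0$.

*Case $s\ge25\beta$.* The Berry–Esseen error is at most $2\beta/s$, and the standard normal density exceeds $0.24$ on $[0,1]$. Hence
$$Q\{0<Y'\le25\beta\}\ge6\beta/s-4\beta/s\ge2/\sqrt M .$$

*Case $0<s<25\beta$.* Each term satisfies
$$E_QY_i^4\le4\cosh^2(t_i)\,(E_QY_i^2)^2\le4M^4(E_QY_i^2)^2,$$
so $E_QY'^4\le5M^4s^4$. By the Cauchy–Schwarz and Hölder inequalities,
$$Q\{Y'>0\}\ge\frac{(E_Q|Y'|)^2}{4s^2}\ge\frac{s^4}{4E_QY'^4}\ge\frac1{20M^4}.$$
Bernstein's inequality gives $Q\{Y'>C\beta^2\}\le e^{-cC\beta}\le1/(40M^4)$ for large $C$. This proves (A.2).

The large coordinates are independent of $Y'$. So (A.1) is at least $e^{-M-1-C\beta^2}/(80M^4)$, which proves the lemma. ∎

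**Proof of Lemma 5.2.** Let $\lambda=(D/N)^{1/3}/(4C_3)$ and $F(x)=\lambda^{-1}\log\sum_te^{\lambda x(t)}$. Then $0\le F(x)-\max_tx(t)\le D/\lambda$.

Let $S$ be independent of $X=X_l$, and let $\langle\cdot\rangle$ denote the average over $T$ with weights proportional to $e^{\lambda S(t)}$. Then
$$F(S+sX)-F(S)=\lambda^{-1}\log\langle e^{s\lambda X}\rangle .$$
The third derivative in $s$ is $\lambda^2$ times a third central moment under the tilted weights. Jensen's inequality gives $\langle e^{s\lambda X}\rangle^{-1}\le\langle e^{\lambda|X|}\rangle$ for $s\in[0,1]$. So this derivative is at most
$$8\lambda^2\langle|X|^3e^{\lambda|X|}\rangle\langle e^{\lambda|X|}\rangle$$
in absolute value. By Cauchy–Schwarz and the moment condition, the expectation of this bound is at most $C\lambda^2$.

The same holds for a centered Gaussian vector with the covariance of $X$, and the first two Taylor terms have equal expectations in the two cases. Replacing the $X_l$ one at a time gives
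$$\Big|EF\Big(\sum_lX_l\Big)-EF(Y)\Big|\le CN\lambda^2 .$$

Next, $|F(S+X)-F(S)|\le\lambda^{-1}\log\langle e^{\lambda|X|}\rangle\le\langle|X|e^{\lambda|X|}\rangle$, which has a bounded second moment. By the Efron–Stein inequality, $R_2=F(\sum X_l)-EF(\sum X_l)$ satisfies $ER_2^2\le CN$. The remaining error $R_1$ is at most $2D/\lambda+CN\lambda^2\le CN^{1/3}D^{2/3}$ in absolute value. ∎
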